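# LOWER BOUNDS FOR ALL TIE-BREAKING RULES IN HANSEN'S FIXED POINT ALGORITHM

Claude

*Autonomous unpublished manuscript*

## Introduction

Hansen [3] has shown how the combinatorial algorithm of Scarf [9, 10] may be used to approximate the solution of a concave program. The algorithm runs on a regular grid with $n$ coordinates and denominator $D$. Many grid vectors agree in a coordinate, so primitive sets are defined only after ties have been broken. Hansen's cyclic lexicographic rule gives $D^{n-1}$ primitive sets, the simplices of Kuhn's triangulation [4, 6], and he reports a number of iterations roughly proportional to $D$.

We ask how much could be gained by any other rule, and obtain two answers.

The first concerns iterations on separable programs whose constraint does not bind, with the algorithm started at the origin, $n$ fixed and $D\to\infty$. Hansen's rule can require about $n^2D/6$ iterations. The ordinary lexicographic rule never requires more than $(n-1)D$. *Every* rule requires at least $(1/16-o(1))\,nD$ on some such program. The best possible order on this class is therefore $nD$.

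The second concerns the number of primitive sets, for $n\ge3$ and $D>n^2$. Some rule has at most $n(eD/4)^{n-1}$ of them, which is fewer than Hansen's by a factor exponential in $n$. *Every* rule has at least $\big((D-n^2)/(3\sqrt n)\big)^{n-1}$. On a fine grid, primitive sets thus outnumber vectors by a factor of at least $n^{n/2}e^{-O(n)}$. If all ties are broken by one priority list, $3\sqrt n$ may be replaced by $5\log n$.

Both measures are classical for triangulations. Todd [12] compares triangulations by the number of simplices met along a line. Hadamard's inequality bounds the size of a triangulation of the cube from below [11], and Orden and Santos [8] give exponential savings. These arguments do not cover arbitrary rules, whose primitive sets need not form a triangulation and may extend over $n-1$ grid steps in a coordinate. Bayer, Peeva and Sturmfels [2] study arbitrary rules under the name of generic deformations. They note that the face numbers depend on the rule, and bound them below by Betti numbers and above by those of cyclic polytopes. We know of no earlier lower bounds of the present orders that hold for all rules.

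## Tie-Breaking Rules and Primitive Sets

Let $n\ge3$ and $d=n-1$. We work with numerators and put
$$\Pi=\{k\in\mathbb Z^n: k\ge0,\ k_1+\dots+k_n=D\}.$$
The unit vectors are $e_i$, their sum is $\mathbf 1$, and logarithms are natural.

**Definition.** A *rule* consists of $n$ linear orders $<_i$ on $\Pi$ such that $p_i<q_i$ implies $p<_iq$. In *Hansen's rule*, $<_i$ compares $(k_i,\dots,k_n,k_1,\dots,k_{i-1})$ lexicographically.

Let $\sigma\subseteq\Pi$ and $I\subseteq\{1,\dots,n\}$ be nonempty, and write $\min_i\sigma$ for the $<_i$-least member of $\sigma$. A vector $q\in\Pi$ *dominates $\sigma$ on $I$* if $q>_i\min_i\sigma$ for all $i\in I$.

**Definition.** The pair $(\sigma,I)$ is a *primitive pair* if $|\sigma|=|I|$ and no vector dominates $\sigma$ on $I$. The set $\sigma$ is *undominated* if no vector dominates it on $\{1,\dots,n\}$. A *primitive set* is an undominated set of $n$ vectors.

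The indices outside $I$ represent Scarf's slack columns, which we use in place of Hansen's border vectors with a coordinate $-1$.

The *floor* $u$ of $(\sigma,I)$ has $u_i=\min_{p\in\sigma}p_i$ for $i\in I$ and $u_i=0$ otherwise. The *gap* is $D-\sum u_i$. Every $p\in\sigma$ satisfies $p\ge u$, and $\sum(p_i-u_i)$ equals the gap.

**Lemma 1.**

(a) If no vector dominates $\sigma$ on $I$, the gap is at most $d$.

(b) Every member of an undominated set is its least member in some order.

(c) An undominated set containing a vector $v\ge d\mathbf 1$ is contained in a primitive set.

*Proof.* If the gap is at least $n$, some $q\in\Pi$ satisfies $q\ge u+\mathbf 1$ and dominates $\sigma$. This proves (a). A member that is least in no order would itself dominate, which proves (b).

For (c), suppose $|\sigma|<n$. Some member is least in two orders; let $<_j$ be one of them. Put
$$Q=\{q\in\Pi:q>_i\min\nolimits_i\sigma\text{ for all }i\ne j\}.$$
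This set contains $v+\mathbf 1-ne_j$. It is disjoint from $\sigma$, since every member is least in an order other than $<_j$. Its $<_j$-largest vector $q$ satisfies $q<_j\min_j\sigma$. A vector dominating $\sigma\cup\{q\}$ would belong to $Q$ and exceed $q$ in $<_j$. Hence $\sigma\cup\{q\}$ is undominated, and we repeat. ∎

By (a), primitive sets shrink to points after division by $D$, whatever the rule. Hansen's rule attains the gap $d$, at the sets $\{u+\mathbf 1-e_i:1\le i\le n\}$.

We shall use the following form of Scarf's theorem [9, 10], which holds for any finite set with $n$ linear orders. Assign a column $a(p)\in\mathbb R^n$ to every vector, and suppose that the solutions of
$$\sum_p y_p\,a(p)+s=\mathbf 1,\qquad y\ge0,\quad s\ge0 \tag{1}$$
form a bounded set. *Then there are a primitive pair $(\sigma,I)$ and a solution with $y$ supported on $\sigma$ and $s_i=0$ for $i\in I$.*

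## The Primitive Sets of a Priority Rule

**Definition.** Given a linear order $\prec$ on $\Pi$, the *priority rule* puts $p<_iq$ if $p_i<q_i$, or if $p_i=q_i$ and $p\prec q$. When $\prec$ compares $(k_1,\dots,k_n)$ lexicographically, we call it the *ordinary rule*.

This way of breaking ties appears in [2, Example 5.6]. The description below is in the spirit of pulling triangulations and of Lyubeznik's construction [7].

For an integral $u\ge0$ of *level* $D-\sum u_i\ge0$, let $S(u)=\{k\in\Pi:k\ge u\}$, and let $T(u)$ be the $\prec$-largest member of $S(u)$.

A *chain of length* $r\le d$ consists of a vector $u^0$ of level $r$ and distinct indices $i_1,\dots,i_r$ such that, with $u^t=u^{t-1}+e_{i_t}$,
$$T(u^{t-1})\notin S(u^t),\qquad t=1,\dots,r. \tag{2}$$
Condition (2) says that $T(u^{t-1})$ and $u^{t-1}$ agree in coordinate $i_t$.

**Theorem 1.** Under a priority rule, the vectors $T(u^0),\dots,T(u^r)$ of a chain form an undominated set of $r+1$ members, and this set determines the chain. The primitive sets are exactly the sets obtained from chains of length $d$.

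*Proof.* Write $p^t=T(u^t)$. By (2), $p^0\succ\dots\succ p^r$, and $p^r=u^r$. The least member in order $i_t$ is $p^{t-1}$: later members have a larger coordinate, and earlier ones have at least as large a coordinate and higher priority. In each order not used by the chain, the least member is $p^r$. The set therefore determines its floor $u^0$ and the indices $i_t$.

Suppose $q$ dominates the set, so that $q\in S(u^0)$. If $q\in S(u^{t-1})$, then $q\preceq p^{t-1}$, and $q>_{i_t}p^{t-1}$ forces $q\in S(u^t)$. Thus $q=p^r$. This is impossible, because there is an unused order.

Conversely, let $p^0\succ\dots\succ p^d$ be a primitive set with floor $u^0$. By Lemma 1(b), each $p^{t-1}$ is least in exactly one order $i_t$. Define $u^t$ accordingly. For $h\le t$, the vector $p^t$ exceeds $p^{h-1}$ in order $i_h$ despite its lower priority, so $p^t\in S(u^t)$. A vector of $S(u^t)$ with higher priority than $p^t$ would dominate the set. Hence $p^t=T(u^t)$, and (2) holds. The level of $u^0$ is at least $d$ because $S(u^d)$ is nonempty, and at most $d$ by Lemma 1(a). ∎

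The proof is valid for any number of coordinates.

For the ordinary rule, $T(u)=u+re_1$ at level $r$. A chain may then use any index except 1. In the coordinates $2,\dots,n$, the primitive sets are
$$u,\quad u+e_{i_1},\quad\dots,\quad u+e_{i_1}+\dots+e_{i_d},$$
the simplices of the standard triangulation of the unit cubes.

## The Number of Iterations

Following Hansen, we let $z_1$ be a dummy variable. We choose units so that the grid vector $k$ represents $z=k$. By a *separable program* we mean
$$\max\ \sum_{i\ge2}g_i(z_i)\qquad\text{subject to}\qquad \sum_{i\ge2}z_i\le D-1,\quad z\ge0,$$
where each $\psi_i=g_i'$ is continuously differentiable and strictly decreasing, with a zero $z_i^*>0$, and $\sum z_i^*\le D-2n$. Hansen's column for a feasible vector is
$$a(p)=\big(1,\ 1+\psi_2(p_2),\ \dots,\ 1+\psi_n(p_n)\big).$$

We recall how the algorithm proceeds [10]. It starts from the pair $(\{De_1\},\{1\})$ and the basic solution $y=0$, $s=\mathbf 1$. Each iteration pivots in (1) and exchanges one vector or slack column of the pair. Successive basic solutions are joined by segments, each supported on the columns of the current pair and on $s_1$. No basis is repeated. The algorithm stops when $s_1$ leaves the basis or the index 1 leaves $I$. Degeneracy is resolved by the usual small perturbation of the right-hand side.

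Along this path put $\lambda=s_1/(1-s_1)$ and $\bar y=y/(1-s_1)$. As long as only feasible vectors occur, (1) gives
$$\sum_p\bar y_p=1,\qquad \sum_p\bar y_p\,\psi_i(p_i)\le\lambda\quad(i\ge2),\quad\text{with equality for }i\in I. \tag{3}$$

In fact only feasible vectors do occur. Apply (3) at the basic solution at which a new pair is formed. Since $\lambda\ge0$, the floor of that pair has $u_i\le z_i^*$ for $i\ge2$. By Lemma 1(a), all its vectors have $p_1\ge 2n-d>d$. They are therefore feasible, and $1\in I$. It follows that $\lambda$ moves continuously from $+\infty$ to $0$, though perhaps not monotonically.

**Theorem 2.** Fix $n$ and let $D\to\infty$. Start the algorithm as above.

(a) For every rule on $\Pi$ there is a separable program requiring at least $(1/16-o(1))\,nD$ iterations. The term $o(1)$ does not depend on the rule.

(b) The ordinary rule requires at most $(n-1)D$ iterations on every separable program.

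(c) Hansen's rule requires at least $n(n+1)D/6-O(1)$ iterations on a separable program with a quadratic objective.

Parts (b) and (c) apply familiar ideas about separability [5, 13] and about counting hyperplanes [12]. The new assertion is (a). We shall attach at most one primitive set to each target point, and then force the algorithm through a sequence of targets.

A *target* is a vector $x=(x_2,\dots,x_n)$ with $x_i\in (i-1)/n+\mathbb Z$. Given $x$, put
$$c_1(p)=0,\qquad c_i(p)=x_i-p_i\quad(i\ge2),\qquad c(p)=\max_i c_i(p).$$
For a given $p$, any two of the numbers $c_i(p)$ differ by at least $1/n$. The index attaining the maximum is the *label* of $p$.

**Lemma 2.** For any rule and target $x$, at most one primitive set carries all $n$ labels. If there is one, denoted $\sigma(x)$, each of its members satisfies $\sum_{i\ge2}|p_i-x_i|\le2d$.

*Proof.* If $p$ has label $\ell$, $q$ has another label, and $q<_\ell p$, then
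$$c(q)>c_\ell(q)\ge c_\ell(p)=c(p). \tag{4}$$
Let $\sigma=\{p^1,\dots,p^n\}$ be primitive, with $p^\ell$ labelled $\ell$. By Lemma 1(b), $\min_\ell\sigma=p^{\pi(\ell)}$ for a permutation $\pi$. By (4), $c$ would increase strictly around any nontrivial cycle of $\pi$. Hence $\min_\ell\sigma=p^\ell$.

Let $\{q^1,\dots,q^n\}$ be a different such set. Among the indices with $p^\ell\ne q^\ell$, choose one minimizing $\min(c(p^\ell),c(q^\ell))$. By symmetry assume $q^\ell>_\ell p^\ell$, so that $c(q^\ell)\le c(p^\ell)$. Since $q^\ell$ does not dominate $\sigma$, we have $q^\ell<_m p^m$ for some $m\ne\ell$. By (4), $c(p^m)<c(q^\ell)$, and the choice of $\ell$ gives $p^m=q^m$. But $q^m$ is the $<_m$-least member of the second set, a contradiction.

Finally, let $u$ be the floor of $\sigma$. The labels give $u_i\le p^i_i<x_i<p^1_i$ for $i\ge2$. Thus $|p_i-x_i|\le(p_i-u_i)+(p_i^1-u_i)$, and Lemma 1(a) completes the proof. ∎

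**Lemma 3.** Let $K$ be a positive integer and $j_1,\dots,j_M\in\{2,\dots,n\}$. Let $x^1,\dots,x^{M+1}$ be targets with
$$x^1\ge3n\mathbf 1,\qquad x^{t+1}=x^t+Ke_{j_t}+3n\mathbf 1,\qquad \sum_i x_i^{M+1}\le D-2n.$$
There is a separable program on which, under any rule, the sets
$$\sigma(x^t+he_{j_t}),\qquad 1\le t\le M,\quad h=0,\dots,K,$$
all exist and are visited in lexicographic order of $(t,h)$.

*Proof.* Put $\Lambda=(3n)^n$ and $\lambda_t=2(M+1-t)\Lambda^n$. For each $t$ define
$$\psi_i(z)=\begin{cases}\lambda_t+\Lambda^{x_i^t-z}&\text{on }[x_i^t-n,\ x_i^t+K+n],\text{ if }i=j_t,\\[2pt] \lambda_t+\Lambda^{x_i^t-z}-1&\text{on }[x_i^t-n,\ x_i^t+n],\text{ if }i\ne j_t.\end{cases}$$
For fixed $i$ these intervals are disjoint. The values are positive and decrease from each interval to the next. We may therefore extend $\psi_i$ to a smooth strictly decreasing function vanishing at $x_i^{M+1}$.

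The numbers $\lambda_t+\Lambda^{-h}$ decrease in lexicographic order of $(t,h)$, so $\lambda$ first reaches them in that order. Consider such a moment, with current pair $(\sigma,I)$, and put $x=x^t+he_{j_t}$. For all $i\ge2$,
$$\psi_i(x_i-1)>\lambda\ge\psi_i(x_i).$$
If $i\notin I$, every $p\in\sigma$ has $p_i\le d<x_i-1$, contrary to (3). So $\sigma$ is a primitive set and all relations in (3) are equalities.

Consequently $\sigma$ has a member with $p_i\le x_i$ and a member with $p_i>x_i-1$. By Lemma 1(a), all members have $|p_i-x_i|\le n$. Substituting the formulas for $\psi_i$ into (3) gives
$$1\le\sum_p\bar y_p\Lambda^{c_i(p)}\le2,\qquad i=1,\dots,n.$$
In particular $\bar y_p\Lambda^{c(p)}\le2$ for every $p$. If the label $i$ were missing, the $i$th sum would be at most $2n\Lambda^{-1/n}<1$. Hence $\sigma=\sigma(x)$. ∎

*Proof of Theorem 2(a).* Let $m_j(x)$ be the mean of $|p_j-x_j|$ over $\sigma(x)$, and put $m_j(x)=0$ if that set does not exist. Lemma 2 gives
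$$\sum_{j\ge2}m_j(x)\le2d. \tag{5}$$
A vector common to $\sigma(x)$ and $\sigma(x+8e_j)$ contributes at least 8 to $nm_j(x)+nm_j(x+8e_j)$. An iteration introduces at most one vector. Passing between these sets therefore takes at least
$$n\left(1-\frac{m_j(x)+m_j(x+8e_j)}8\right) \tag{6}$$
iterations.

Apply Lemma 3 with $K$ a multiple of 8. Choose the integer parts of $x^1$ independently and uniformly from $\{3n,\dots,3n+R-1\}$. Choose the $j_t$ independently and uniformly as well.

Given $j_1,\dots,j_{t-1}$, the target $x^t$ is uniform on a box with $R$ points on each side, and is independent of $j_t$. Since $0\le m_j\le2d$, shifting this box by $he_j$ with $0\le h\le K$ changes the mean of $m_j$ by at most $2dK/R$. By (5),
$$\mathbb E\,m_{j_t}(x^t+he_{j_t})\le2+2dK/R.$$
Summing (6), the expected number of iterations is at least
$$\frac{nMK}{16}\left(1-\frac{dK}R\right).$$
Take $K\sim D^{1/3}$ and $R\sim D^{2/3}$, and let $M$ be the largest integer with
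$$d(3n+R)+M(K+3nd)\le D-2n.$$
Then Lemma 3 applies to every outcome, and $MK=(1-o(1))D$. Some outcome requires at least the expected number of iterations. ∎

*Proof of Theorem 2(b).* Scale the perturbed right-hand side $b$ so that $b_1=1$. Dividing row $i$ by $b_i$ replaces $\psi_i$ by the nearby decreasing function $(1+\psi_i)/b_i-1$. We may thus assume nondegeneracy, with the number $N_i$ of integers $k\ge0$ satisfying $\psi_i(k)>0$ at most $z_i^*+1$.

Let $(\sigma,I)$ be a primitive pair with $1\in I$. If $p\in\sigma$ had $p_i>0$ for some $i\notin I$, then $p+e_1-e_i$ would dominate $\sigma$ on $I$. So $\sigma$ is a primitive set of the face of $\Pi$ with coordinates $I$. By Theorem 1 it is a simplex of the standard triangulation.

Let $\hat\psi_i$ interpolate $\psi_i$ linearly between integers, and put $z=\sum\bar y_p\,p$. For $i\ge2$, coordinate $i$ takes at most two consecutive values on $\sigma$, so the $i$th sum in (3) is $\hat\psi_i(z_i)$. Hence $z_i=0$ if $\lambda\ge\psi_i(0)$, and $z_i=\hat\psi_i^{-1}(\lambda)$ otherwise. These formulas determine $z$, its barycentric weights, and a solution of (1) as functions of $\lambda$.

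The support of this solution is locally constant for $\lambda>0$, with two kinds of exception:

- the at most $\sum N_i$ values $\lambda=\psi_i(k)$;
- isolated values at which the fractional parts of two coordinates cross.

For coordinates $i$ and $j$ there is at most one crossing in each interval on which both are linear, and hence at most $N_i+N_j$ in all. There are therefore at most $d\sum N_i$ exceptional values.

A basic solution is the only solution with its support, so for $0<\lambda<\infty$ it can occur only at an exceptional value. Distinct bases have distinct values of $\lambda$. The number of iterations is at most $d\sum N_i+1\le dD$. ∎

*Proof of Theorem 2(c).* Take $\psi_i(z)=\alpha-z$ with $\alpha=(D-2n)/d$. When $\lambda\le\alpha-n$, relation (3) and Lemma 1(a) force $I=\{1,\dots,n\}$. The point $z=\sum\bar y_p\,p$ then has $z_i=\alpha-\lambda$ for all $i\ge2$. After the last moment with $\lambda=\alpha-n$, these coordinates move from $n$ to $\alpha$.

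By [3, Theorem 1] and [6], Hansen's primitive sets are the vertex sets of the cells cut out by the hyperplanes $z_i+\dots+z_j\in\mathbb Z$, where $2\le i\le j\le n$. An iteration crosses one of them. The number to be crossed is at least
$$\sum_{2\le i\le j\le n}\big((j-i+1)(\alpha-n)-1\big)=\frac{n(n+1)}6D-O(1).\qquad∎$$

## The Number of Primitive Sets

The next bound allows the grid to be changed as well as the rule. Call a finite subset of $\{x\in\mathbb R^n:x\ge0,\ \sum x_i=D\}$ *$\delta$-dense* if, for every $u\ge0$ with $\sum u_i<D-\delta$, it contains a vector exceeding $u$ in every coordinate.

Rules and primitive pairs are defined as before, and every primitive pair has gap at most $\delta$. The grid $\Pi$ is $n$-dense.

**Theorem 3.** If $D>n\delta$, every rule on a $\delta$-dense set has at least
$$\left(\frac{2d\,(D-n\delta)}{e\,\delta\sqrt{n+1}}\right)^{d}$$
primitive sets. In particular, if $D>n^2$, every rule on $\Pi$ has at least
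$$\left(\frac{D-n^2}{3\sqrt n}\right)^{n-1}.$$

A direct comparison of volumes is too weak, since a simplex with gap $d$ can have $d^d$ times the volume of one of Hansen's. We first make an exponential change of variables. Bárány, Howe and Scarf [1] use this change with a very large parameter. Here the parameter is matched to the gap.

*Proof.* Measure subsets of the hyperplane $\sum x_i=D$ by volume in their first $d$ coordinates. The set $X$ of its points with all $x_i>\delta$ has volume $(D-n\delta)^d/d!$.

Put $\tau=d/\delta$. For $x\in X$, apply Scarf's theorem to the positive columns
$$a_i(p)=e^{\tau(x_i-p_i)}.$$
Let $(\sigma,I)$ be the resulting pair and $u$ its floor.

Suppose that $j\notin I$. Then $p_j\le\delta<x_j$ on $\sigma$, so row $j$ of (1) gives $\sum y_p<1$. Also
$$\sum_{i\in I}u_i\ge D-\delta>\sum_{i\in I}x_i,$$
so $u_i>x_i$ for some $i\in I$. Row $i$ then gives $\sum y_p\ge1$, a contradiction. Thus $\sigma$ is a primitive set and $s=0$.

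For a primitive set $\sigma$ with floor $u$, define an $n\times n$ matrix $B$, and a map $\Phi$ on the nonzero vectors $y\ge0$, by
$$B_{ip}=e^{-\tau(p_i-u_i)},\qquad \Phi_i(y)=u_i-\tau^{-1}\log(By)_i.$$
Let $X_\sigma$ be the part of the hyperplane lying in the image of $\Phi$. We have shown that the sets $X_\sigma$ cover $X$.

The volume of $X_\sigma$ equals the $n$-dimensional volume of
$$C=\{x+(h/n)\mathbf 1:x\in X_\sigma,\ 0\le h\le1\}.$$
Write $y=\rho\theta$ with $\sum\theta_p=1$, so that $\mathrm dy=\rho^{n-1}\mathrm d\rho\,\mathrm d\theta$. Since $\Phi(\rho\theta)=\Phi(\theta)-\tau^{-1}(\log\rho)\mathbf 1$, the condition $\Phi(y)\in C$ confines $\log\rho$ to an interval of length $\tau/n$. The absolute Jacobian of $\Phi$ is $\tau^{-n}|\det B|/\prod_i(By)_i$. Therefore
$$\operatorname{vol}X_\sigma\le\frac{|\det B|}{n\,\tau^{d}}\int\frac{\mathrm d\theta}{\prod_i(B\theta)_i},$$
where the integral is over a simplex of volume $1/d!$.

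By convexity of the exponential,
$$\prod_i(B\theta)_i\ge\exp\Big(-\tau\sum_p\theta_p\sum_i(p_i-u_i)\Big)\ge e^{-\tau\delta}=e^{-d}.$$
The entries of $B$ lie in $[0,1]$, so Hadamard's inequality gives $|\det B|\le2^{-n}(n+1)^{(n+1)/2}$. Hence
$$\operatorname{vol}X_\sigma\le\frac1{d!}\left(\frac{e\,\delta\sqrt{n+1}}{2d}\right)^d.$$
Dividing the volume of $X$ by this quantity proves the first assertion. The second follows with $\delta=n$, since $6(n-1)\ge e\sqrt{n(n+1)}$ for $n\ge3$. ∎

For priority rules, Theorem 1 gives both an improvement on Hansen's count and a much stronger lower bound. Put
$$\kappa_n=n\prod_{r=1}^{d}\frac d{d+r}.$$

**Theorem 4.** Let $D>n^2$.

(a) If $\prec$ is chosen uniformly at random, the expected number of primitive sets is
$$\kappa_n\,D(D-1)\cdots(D-n+2).$$
Some priority rule therefore has at most $\kappa_nD^{n-1}\le n(eD/4)^{n-1}$ primitive sets.

(b) Every priority rule has at least
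$$\left(\frac{D-n^2}{5\log n}\right)^{n-1}$$
primitive sets.

*Proof.* (a) There are $\binom Dd$ vectors of level $d$ and $n!$ sequences of $d$ distinct indices. Fix one of each.

A set $S(u)$ of level $r$ has $\binom{d+r}d$ members. The event (2) at level $r$ thus has probability
$$1-\binom{d+r-1}d\Big/\binom{d+r}d=\frac d{d+r}.$$
The event at step $t$ is independent of the relative order within $S(u^t)$, which determines all the later events. The probabilities therefore multiply, and Theorem 1 gives the expectation. Finally,
$$\sum_{r=1}^d\log(1+r/d)\ge d\int_0^1\log(1+x)\,\mathrm dx=d\log(4/e),$$
so $\kappa_n\le n(e/4)^d$.

(b) We count shorter chains. Fix $r\le d$. The number of vectors $u^0\ge d\mathbf 1$ of level $r$ is
$$\binom{D-r-nd+d}d\ge\frac{(D-n^2)^d}{d!}.$$
At step $t$, the nonnegative integral vector $T(u^{t-1})-u^{t-1}$ has sum $r-t+1$. Condition (2) thus excludes at most $r-t+1$ indices. Another $t-1$ have already been used, so at least $n-r$ remain.

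Each $u^0$ therefore begins at least $(n-r)^r$ chains. By Theorem 1 all these chains give distinct undominated sets, and by Lemma 1(c) each set lies in a primitive set. A primitive set has $\binom n{r+1}\le2^d$ subsets of this size. The number of primitive sets is consequently at least
$$\frac{(D-n^2)^d\,(n-r)^r}{2^d\,d!}.$$

Take $n-r=m=\lceil n/\log n\rceil$. Then $m\le n$ and $m^{m-1}\le n^{n/\log n}=e^n$, so
$$(n-r)^r=m^{d}/m^{m-1}\ge e^{-n}(n/\log n)^d.$$
Since $2^d\,d!\le n^d$ and $e^n\le5^d$ for $n\ge3$, the result follows. ∎

## A Numerical Example

Let $n=4$ and $D=100$, and suppose that the three vectors of highest priority are, in order, the first three columns of
$$\begin{pmatrix}11&10&11&11\\21&22&20&21\\31&30&31&30\\37&38&38&38\end{pmatrix}.$$
The four columns form the primitive set of the chain with $u^0=(10,20,30,37)$ and indices $4,1,2$. The second row takes three values, which cannot happen under Hansen's rule.

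The table evaluates the formulas of Theorems 2 and 4. Hansen's own example has $n=7$.

| | $n=4$ | $n=7$ | $n=10$ | $n=20$ |
|---|---|---|---|---|
| Iterations$/D$, Hansen's rule, asymptotic lower bound of Theorem 2(c) | 3.33 | 9.33 | 18.33 | 70 |
| Iterations$/D$, ordinary rule, upper bound of Theorem 2(b) | 3 | 6 | 9 | 19 |
| Expected primitive sets$/D^{n-1}$, random priority rule, as $D\to\infty$ | 0.900 | 0.491 | 0.220 | 0.009 |

*Some observations on the bounds.* The saving in iterations and the saving in primitive sets come from different rules. The ordinary rule keeps every coordinate except the dummy within one grid step. For the rule of Theorem 4(a) we claim neither a fast replacement step nor a small number of iterations.

Theorem 2 determines the best number of iterations on separable programs up to an absolute constant. The least number of primitive sets is not determined so closely. Write it as $(\gamma D)^{n-1}$ and let $D\to\infty$. Every limiting value of $\gamma$ is at most $n^{1/(n-1)}e/4$. It is at least $1/(5\log n)$ for priority rules and at least $1/(3\sqrt n)$ for arbitrary rules. We do not know whether $\gamma$ can tend to zero with $n$ in either class.
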